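\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\nz}{\mathrm{nz}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Optimal Statistics for Sparse Graphical Models under Arbitrary Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a $d$-dimensional Gaussian with a sparse precision matrix, observed only inside an arbitrary set of mass at least $\alpha$.
\begin{itemize}
\item[(i)] If the precision matrix has $s$ non-zero entries, then $\tilde O((s\alpha^{-2}+\alpha^{-4})/\eps^2)$ samples give relative Frobenius error $\eps$, with no condition on the spectrum. As a function of $s,\alpha,\eps$ this is optimal up to logarithms. The earlier bound of Bhattacharyya, Desai, Nagarajan and Panageas is exponential in a power of $1/\alpha$ and depends on the spectrum.
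\item[(ii)] Recovering a graph of degree at most $\Delta$ with edge strengths at least $\kappa$ has sample complexity $\Theta((\alpha^{-2}\log d+\alpha^{-4})/\kappa^2)$, with absolute constants, for $1/d\le\kappa\le 1/(2\Delta\log(e/\alpha))$.
\end{itemize}
For well-conditioned models we also solve both problems in polynomial time, with a larger power of $1/\alpha$. The sharp rates come from a joint anti-concentration inequality for three quadratic polynomials.
\end{abstract}

\section{Introduction}

The graph of a Gaussian $P=\mathcal N(\mu^*,\Sigma^*)$ on $\R^d$ is the off-diagonal support of its precision matrix $\Theta^*=(\Sigma^*)^{-1}$. The \emph{strength} of an edge $ij$ is $|\Theta^*_{ij}|/\sqrt{\Theta^*_{ii}\Theta^*_{jj}}$. When the graph is sparse, $P$ can be estimated from far fewer than $d^2$ samples, and the graph itself from logarithmically many.

Under \emph{truncation} the samples come from $Q=P(\cdot\mid S)$, where $S$ is a measurable set with $P(S)\ge\alpha$ that is given by a membership oracle. Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ} learned $P$ in this model from $\tilde O(d^2/\eps^2)$ samples for constant $\alpha$. Bhattacharyya, Desai, Nagarajan and Panageas \cite[Theorem 1.1]{BDNP} replaced $d^2$ by the number $\nz(\Theta^*)$ of non-zero entries. Their proof uses a strong convexity constant of the form $\alpha^{\mathrm{poly}(1/\alpha)}\lambda_{\min}(\Sigma^*)$, so the hidden factor is exponential in a power of $1/\alpha$ and depends on the spectrum. They asked for graph recovery guarantees and for a polynomial-time estimator. This paper finds the correct dependence on $\alpha$, removes the dependence on the spectrum, and addresses both questions.

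\paragraph{Statement of the results}
Throughout, $d\ge2$, $\alpha,\eps\in(0,\frac12]$, and
\[
\ell=\log(e/\alpha),\qquad L=\log\big(d/(\alpha\eps)\big).
\]
All implicit constants are absolute. The estimators know $\alpha$ and the bounds named in each theorem. Like the estimator of \cite{BDNP}, those in the first two theorems are defined through Gaussian integrals over $S$ (here also over its sections), and only their sample size is counted.

\begin{theorem}[Frobenius norm]\label{thm:frob}
Suppose $\nz(\Theta^*)\le s\le d^2$. There is an estimator using
\[
O\left(\frac{sL}{\alpha^2}\Big(\frac1{\eps^2}+\ell^2\Big)+\frac1{\alpha^4\eps^2}\right)
\]
samples from $Q$ such that, with probability at least $0.99$,
\[
\|I-\Sigma^{*-1/2}\tilde\Sigma\Sigma^{*-1/2}\|_F\le\eps
\quad\text{and}\quad
\|\Sigma^{*-1/2}(\tilde\mu-\mu^*)\|_2\le\eps\sqrt\ell .
\]
In particular, $\tilde O((s\alpha^{-2}+\alpha^{-4})/\eps^2)$ samples make both errors at most $\eps$.
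\end{theorem}

\begin{theorem}[Support recovery]\label{thm:graph}
Suppose the graph has degree at most $\Delta$, where $1\le\Delta<d$. There is an estimator using
\[
O\left(\frac1{\eps^2}\Big(\frac L{\alpha^2}+\frac1{\alpha^4}\Big)+\frac{\Delta L}{\alpha^2}\Big(\frac1\eps+\ell^2\Big)\right)
\]
samples from $Q$ such that, with probability at least $0.99$, $|\tilde\Theta_{ij}-\Theta^*_{ij}|\le\eps\sqrt{\Theta^*_{ii}\Theta^*_{jj}}$ for all $i,j$. If all edges have strength at least $\kappa$, then taking $\eps=\kappa/4$ recovers the graph exactly.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
The following hold even if $S$ is a known slab, $\mu^*=0$ and $\frac14I\preceq\Sigma^*\preceq4I$.
\begin{itemize}
\item[(a)] For $\eps$ below an absolute constant and $s=3d$, the covariance guarantee of Theorem~\ref{thm:frob} requires $\Omega((s\alpha^{-2}+\alpha^{-4})/\eps^2)$ samples.
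\item[(b)] For $\kappa\le\frac12$, recovering with probability $0.99$ a graph with at most one edge, of strength at least $\kappa$, requires $\Omega((\alpha^{-2}\log d+\alpha^{-4})/\kappa^2)$ samples.
\end{itemize}
\end{theorem}

If $1/d\le\kappa\le1/(2\Delta\ell)$, the first term of Theorem~\ref{thm:graph} dominates and $L=O(\log d+\ell)$. In this range the sample complexity of graph recovery is therefore
\[
\Theta\left(\frac{\log d}{\alpha^2\kappa^2}+\frac1{\alpha^4\kappa^2}\right).
\]
The worst power of $1/\alpha$ is not multiplied by any function of the dimension or the degree.

\begin{theorem}[Polynomial time]\label{thm:poly}
Suppose also that $K^{-1}I\preceq\Sigma^*\preceq KI$, and let $\Lambda=2K/\alpha$. There is an algorithm that, on $n$ samples, makes $nd$ membership queries and $\mathrm{poly}(n,d,\Lambda)$ real arithmetic operations. With probability at least $0.99$, it makes both errors in Theorem~\ref{thm:frob} at most $\eps$ when $n\ge\Lambda^{O(1)}s\log d/\eps^2$, and it recovers the graph when $n\ge\Lambda^{O(1)}\Delta\log d/\kappa^2$.
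\end{theorem}

\paragraph{Techniques}
We use the likelihood of a block of coordinates given the others. It confines the parameter to a set of candidates whose log-density errors are quadratic polynomials that are small on most of $S$. One normalized quadratic, such as $z_1^2$, can be $O(\alpha^2)$ on a set of mass $\alpha$. This is why a direct use of the Carbery--Wright inequality multiplies the whole sample size by $\alpha^{-4}$. We show that \emph{three} quadratics with orthonormal Hessians cannot all be much smaller than $\alpha$ on such a set. So at most two directions in parameter space are poorly determined.

These directions depend on the unknown $\Sigma^*$, but we do not need to identify them. It is enough to find the vector $v$ for which the candidates disagree most about $v^\top\Theta v$, estimate this one number from fresh samples, and repeat once. Each estimate hides a true sample among simulated decoys and takes a divided difference. Its bias is quadratic in the Hellinger error of a pilot fit. A multivariate version of this device removes $\Delta$ from the leading term of Theorem~\ref{thm:graph}.

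\paragraph{Other related works}
For truncated exponential families without sparsity, see \cite{LWZ} and \cite{KKT}; the latter achieves time and query complexity polynomial in $1/\alpha$. Unknown but structured sets are treated in \cite{LSSW,VW}, and \cite{VW} shows that some polynomial dependence on the mass is necessary in that setting. The closest work on graph recovery is \cite{YDS}, where score matching uses $O(\log d)$ samples for finite disjoint unions of convex sets, under an irrepresentability condition. The regression problem of \cite{BDNP}, which we do not treat, is also studied in \cite{DRZ}. Without truncation, see \cite{DMR} for total variation rates, \cite{MVL} for graph recovery without spectral conditions, and \cite{RSZZ} for entrywise rates in which the degree enters only at second order.

Several tools are borrowed. Conditional likelihood is due to Besag \cite{Besag}, and our Hellinger analysis is the classical one \cite{WS}. Polynomial anti-concentration was applied to truncation in \cite{DGTZ}. Improved small ball bounds for a single quadratic that is far from low rank are known \cite{KSSS}. The decoys are those of ranking-based noise-contrastive estimation \cite{MC}, used here for a one-step bias correction. The loss in Theorem~\ref{thm:poly} is a conditional noise-contrastive loss \cite{CG}, analyzed by the methods of \cite{NRWY,Men}. Comparing a sample with a neighbor through the oracle appears for Boolean product measures in \cite{FKT,CP}.

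\section{Preliminaries}

\paragraph{Notation}
The letters $C,c$ denote large and small positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. We often use $Q\le P/\alpha$.

\paragraph{Precision matrix and sparsity}
A \emph{parameter} is a pair $\theta=(\Theta,h)$ with $\Theta\succ0$. It describes the Gaussian with mean $\Theta^{-1}h$ and density proportional to $e^{f_\theta}$, where $f_\theta(x)=-\frac12x^\top\Theta x+h^\top x$. The true parameter is $\theta^*$. For integers $1\le b\le k$, let $\cM(b,k)$ be the set of parameters for which any $b$ or fewer rows of $\Theta$ contain at most $k$ non-zero entries in total. A \emph{block} is a non-empty set $B\subseteq[d]$. The relative error on $B$ is
\[
A_B(\theta)=(\Theta^*_{BB})^{-1/2}\,\Theta_{BB}\,(\Theta^*_{BB})^{-1/2}-I .
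\]
Under $P$ and given $x_{-B}$, the vector $x_B$ is a translate of $(\Theta^*_{BB})^{-1/2}z$ with $z\sim\gamma$. A quadratic in $x_B$ with Hessian $(\Theta-\Theta^*)_{BB}$ has Hessian $A_B(\theta)$ as a function of $z$.

\paragraph{Anti-concentration}
In the next lemma, a quadratic is a polynomial of degree at most two in any number of variables. Part (e) is the source of the additive rates.

\begin{lemma}\label{lem:anti}
Let $p$ be a quadratic with Hessian $A$, let $\beta=\nabla p(0)$, $\sigma_j=\sigma_j(A)$ and $t>0$. Then $\gamma(|p|\le t)$ is at most each of the following:
\begin{itemize}
\item[(a)] $C\sqrt t\,(\operatorname{Var}p)^{-1/4}$, where $\operatorname{Var}p=\frac12\|A\|_F^2+|\beta|^2$;
\item[(b)] $Cu\log(e+1/u)$, where $u=t/\sqrt{\sigma_1\sigma_2}$;
\item[(c)] $Ct/\|A\|_F$, provided $\|A\|_F\ge2\sigma_1$;
\item[(d)] $4t/|\beta|+\exp(-|\beta|^2/(8\sigma_1^2))$.
\end{itemize}
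Moreover:
\begin{itemize}
\item[(e)] If quadratics $p_1,p_2,p_3$ have Hessians with $\|\sum_j\nu_jA_j\|_F\ge\sigma|\nu|$ for all $\nu\in\R^3$, then $\gamma(\max_j|p_j|\le t)\le Ct/\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the degree two case of the Carbery--Wright inequality \cite[Theorem 8]{CW}. For (d), let $v=\beta/|\beta|$. The derivative $\partial_vp=|\beta|+v^\top Az$ is below $|\beta|/2$ with probability at most $\exp(-|\beta|^2/(8\sigma_1^2))$. On each line parallel to $v$, the set where $\partial_vp\ge|\beta|/2$ and $|p|\le t$ is an interval of length at most $4t/|\beta|$.

Diagonalizing $A$ gives $|\E_\gamma e^{ip}|\le\det(I+A^2)^{-1/4}$, whatever the linear part of $p$. For $r\le3$ quadratics, let $g\sim\mathcal N(0,I_r)$ and $A_g=\sum_jg_jA_j$. Since $\exp(-\sum_jp_j^2/(2t^2))=\E_g\exp(i\sum_jg_jp_j/t)$, we get
\begin{equation}\label{eq:fourier}
\gamma\big(\max_j|p_j|\le t\big)\le e^{3/2}\,\E_g\det(I+A_g^2/t^2)^{-1/4}.
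\end{equation}
For $r=1$ the integrand is at most $\min(1,u/|g|)$, which gives (b). For (c), put $a=\|A\|_F/2\ge\sigma_1$. Concavity gives $\log(1+x\sigma_j^2)\ge(\sigma_j^2/a^2)\log(1+xa^2)$ for $x\ge0$. Summing over $j$ bounds the integrand by $(1+g^2a^2/t^2)^{-1}$, whose mean is at most $Ct/a$.

For (e), apply to $(p_1,p_2,p_3)$ a linear map of norm at most $1/\sigma$ that makes the Hessians orthonormal. It then suffices to prove the bound $Ct$ for orthonormal Hessians. Let $W(g)$ be the matrix of $2\times2$ minors of $A_g$. Its entries are quadratic forms in $g$, and $\|W(g)\|_F^2=\sum_{j<l}\sigma_j(A_g)^2\sigma_l(A_g)^2\le|g|^4$. The determinant in \eqref{eq:fourier} is at least $\|W(g)\|_F^2/t^4$, so we must show that $\E\|W(g)\|_F^{-1/2}\le C$.

The function $\lambda_{\max}(A_g)+\lambda_{\min}(A_g)$ is odd and continuous, so it vanishes at some unit vector in every plane through the origin. There $\sigma_1(A_g)^2=\sigma_2(A_g)^2\le\frac12$, and so $\|W(g)\|_F^2=\frac12(1-\sum_j\sigma_j(A_g)^4)\ge\frac14$.

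Let $\mathcal F$ be the set of forms $g\mapsto\langle\Psi,W(g)\rangle$ with $\|\Psi\|_F\le1$. It is convex and symmetric, and its members have operator norm at most $1$. By the last paragraph, some $F_1\in\mathcal F$ has an eigenvalue at least $\frac12$, with unit eigenvector $g_1$. Likewise there are a unit vector $g_2\perp g_1$ and $F_2\in\mathcal F$ with $F_2(g_2)\ge\frac12$. Let $F=0.9F_1\pm0.1F_2\in\mathcal F$, with the sign of $F_1(g_2)$. In the basis $g_1,g_2$, the restriction of $F$ has diagonal entries of magnitude at least $0.35$ and $0.05$, and off-diagonal entry of magnitude at most $0.1$. Its determinant has magnitude at least $0.0075$, so $\sigma_1(F)\sigma_2(F)\ge0.0075$. By (b),
\[
\Pr(\|W(g)\|_F\le u)\le\Pr(|F(g)|\le u)\le Cu\log(e+1/u)\qquad(u>0).
\]
This bounds the required negative moment.
\end{proof}

\section{Statistics for Frobenius norm}\label{sec:frob}

We assume $\theta^*\in\cM(b,k)$ for general $b$, so that the lemmas can be reused in Section~\ref{sec:graph}. The samples are split into a constant number of batches of size $n$. Put
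\[
N=\frac{nd}\alpha,\qquad \eta^2=\frac{C_0k\log N}n,\qquad \zeta=\frac{C_1}{\alpha^2}\Big(\eta^2+\frac1{\sqrt n}\Big),
\]
where $C_0,C_1$ are large constants. We always assume that $\eta$ is below a small constant.

\subsection{Conditional Likelihood}

Let $V$ be a non-zero subspace of a coordinate subspace $\R^B$ with $|B|\le3b$. Under the truncated law with parameter $\theta$, the density of $x\in S$ given its coset $x+V$ is
\[
q_\theta(x)=e^{f_\theta(x)}\Big/\int_{S\cap(x+V)}e^{f_\theta}.
\]
Let $m(x)=P(S\mid x+V)$. Then $m>0$ almost surely under $Q$, and
\begin{equation}\label{eq:section}
\E_Q[1/m]=P(m>0)/P(S)\le1/\alpha .
\end{equation}
Define $r_\theta=q_\theta/q_{\theta^*}$ and the conditional Hellinger distance $H_V(\theta)^2=\E_Q(\sqrt{r_\theta}-1)^2\le2$. We will use
\begin{equation}\label{eq:log}
\min(1,\log^2r)\le C(\sqrt r-1)^2\qquad(r>0).
\end{equation}
A batch $x_1,\dots,x_n$ defines the convex loss $\mathcal L_V(\theta)=-\frac1n\sum_i\log q_\theta(x_i)$ and the candidate sets
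\[
\cC_V=\Big\{\theta\in\cM(b,k):\mathcal L_V(\theta)<\inf_{\cM(b,k)}\mathcal L_V+3\eta^2\Big\},\qquad
\cC_0=\bigcap_{|B|\le3b}\cC_{\R^B}.
\]
All selections from candidate sets below have slack, so they can be made measurably from a countable dense set.

\subsection{Useful Lemmas}

\begin{definition}
A set $\cC$ of parameters is \emph{$(b,\tau)$-flat} if $\theta^*\in\cC$ and the following holds. For every block with $|B|\le3b$ and all $\theta_1,\theta_2,\theta_3\in\cC$, there are quadratics $p_j$ on $\R^B$ with Hessians $A_B(\theta_j)$ such that $\gamma(\max_j|p_j|\le\tau)\ge\alpha/100$.
\end{definition}

Parts (a), (b), (c) and (e) of Lemma~\ref{lem:anti} give, in order, the following four bounds.

\begin{lemma}\label{lem:flat}
Let $\cC$ be $(b,\tau)$-flat and $|B|\le3b$. For $\theta\in\cC$, the matrix $A=A_B(\theta)$ satisfies
\[
\sigma_1\le C\tau/\alpha^2,\qquad \sqrt{\sigma_1\sigma_2}\le C\tau\ell/\alpha,\qquad \|A\|_F\le\max(2\sigma_1,C\tau/\alpha).
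\]
For $\theta_1,\theta_2,\theta_3\in\cC$ there is a unit vector $\nu$ with $\|\sum_j\nu_jA_B(\theta_j)\|_F\le C\tau/\alpha$.
\end{lemma}

Next we describe the \emph{decoy experiment}. Fix $V$, a parameter $\hat\theta$ and an integer $M\ge3$. Given $x\sim Q$, draw $M-1$ independent decoys from $q_{\hat\theta}$ on $x+V$. Insert $x$ among them at a uniformly random position $J$, obtaining $U=(u_1,\dots,u_M)$. Put
\[
\pi_j=\Pr(J=j\mid U),\qquad \chi=\sum_j(M\pi_j-1)^2\le M^2 .
\]

\begin{lemma}[Decoys]\label{lem:decoy}
Let $H=H_V(\hat\theta)$. With $C_M$ depending only on $M$:
\begin{itemize}
\item[(a)] $\E\chi\le C_MH^2$.
\item[(b)] The law of $U$ is within total variation $MH$ of that of $M$ conditionally independent draws from $q_{\theta^*}$ on $x+V$.
\item[(c)] Let $\omega\in\R^M$ satisfy $\sum_j\omega_j=0$ and $\sum_j\omega_ju_j=0$, and let $T=\frac12\sum_j\omega_ju_j^\top(\hat\Theta-\Theta^*)u_j$. Then
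\[
\big|\E[M\omega_J\mid U]-T\big|\le C_M\,\chi\,(\|\omega\|_\infty+|T|).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $r=r_{\hat\theta}$. By Bayes' rule $\pi_j\propto1/r(u_j)$, so $\chi\le C_M\sum_j\min(1,\log^2r(u_j))$. For the true sample apply \eqref{eq:log}. For a decoy apply it to $1/r$, and use $\E_Q[r(r^{-1/2}-1)^2]=H^2$. This proves (a). Part (b) holds because the mean total variation distance between $q_{\hat\theta}$ and $q_{\theta^*}$ is at most $H$.

For (c), $\log(M\pi_j)$ equals $\frac12u_j^\top(\hat\Theta-\Theta^*)u_j$ plus an affine function of $u_j$. Hence
\[
\E[M\omega_J\mid U]-T=\sum_j\omega_j\big(M\pi_j-1-\log(M\pi_j)\big).
\]
If $\chi\le\frac14$, this has magnitude at most $\chi\|\omega\|_\infty$, since $|x-\log(1+x)|\le x^2$ for $|x|\le\frac12$. If $\chi>\frac14$, use the trivial bound $M\|\omega\|_\infty+|T|$.
\end{proof}

\subsection{Error Analysis}

The analysis has three steps, which are proved after the theorem.

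\begin{lemma}[Candidates]\label{lem:like}
For fixed $V$, the following hold with probability at least $1-N^{-20k}$.
\begin{itemize}
\item[(a)] $\theta^*\in\cC_V$, and every $\theta\in\cC_V$ has $H_V(\frac12(\theta+\theta^*))\le C\eta$.
\item[(b)] If $\theta\in\cC_V$ and $v^\top\Theta v\ge\frac12v^\top\Theta^*v$ for all $v\in V$, then $H_V(\theta)\le C\eta$.
\item[(c)] For all $\theta_1,\theta_2,\theta_3\in\cC_V$ there are a coset of $V$ and constants $a_j$ such that, under $P$ conditioned on that coset, $\max_j|f_{\theta^*}-f_{\theta_j}-a_j|\le C\eta$ with probability at least $\alpha/2$.
\end{itemize}
With probability at least $0.999$ these hold for all $V=\R^B$ with $|B|\le3b$, and then $\cC_0$ is $(b,C\eta)$-flat.
\end{lemma}

\begin{lemma}[One direction]\label{lem:line}
Fix $v\ne0$ with at most $b$ non-zero entries. From two batches one can compute $\tilde a$ such that $|\tilde a/(v^\top\Theta^*v)-1|\le\zeta$ with probability at least $0.999$.
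\end{lemma}

\begin{lemma}[Two directions suffice]\label{lem:prune}
Suppose we are given a $(b,\tau)$-flat set $\cC$, where $\tau\le c\alpha/\ell$, and that $\zeta\le c$. From four fresh batches one can select $\tilde\theta\in\cC$ such that, with probability at least $0.998$,
\[
\max_{|B|\le b}\|A_B(\tilde\theta)\|_F\le C(\tau/\alpha+\zeta).
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:frob}}

Take $b=d$ and $k=s$. For any small constant $c$, some $n$ of the stated order satisfies
\[
\eta\le c\alpha\min(\eps,1/\ell),\qquad n^{-1/2}\le c\alpha^2\eps,
\]
because $\log N=O(L)$ for such $n$. Apply Lemma~\ref{lem:prune} to $\cC_0$. We obtain $\tilde\theta\in\cC_0$ for which $A=A_{[d]}(\tilde\theta)$ has $\|A\|_F\le Cc\eps$. Let $\tilde\mu,\tilde\Sigma$ be its mean and covariance. Since $\Sigma^{*-1/2}\tilde\Sigma\Sigma^{*-1/2}=(I+A)^{-1}$, the covariance error is at most $2\|A\|_F\le\eps$.

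As a function of $\Sigma^{*-1/2}(x-\mu^*)$, the quadratic $f_{\theta^*}-f_{\tilde\theta}$ has Hessian $A$, and its gradient at the origin is $\beta=(I+A)\Sigma^{*-1/2}(\mu^*-\tilde\mu)$. Lemma~\ref{lem:like}(c) with $V=\R^d$ and Lemma~\ref{lem:anti}(d) give
\[
\alpha/2\le C\eta/|\beta|+\exp\big(-|\beta|^2/(8\|A\|_F^2)\big).
\]
Thus $|\beta|\le C\eta/\alpha+C\|A\|_F\sqrt\ell$, and the mean error is at most $2|\beta|\le\eps\sqrt\ell$. \qed

\subsection{Proof of Lemma \ref{lem:like}}

Write $\xi=\Sigma^{*-1/2}(x-\mu^*)=(z,y)$, with $z$ in $\Sigma^{*-1/2}V$ and $y$ in its orthogonal complement. The coset is determined by $y$. Up to a function of $y$, the difference $f_\theta-f_{\theta^*}$ equals
\[
p(z,y)=-\tfrac12z^\top Az+z^\top(Fy+g),\qquad\text{and}\qquad r_\theta=e^p/\E_Q[e^p\mid y].
\]
In this proof we identify $\theta$ with $(A,F,g)$ and put $\|\theta\|^2=\|A\|_F^2+\|F\|_F^2+|g|^2$. Thus $\theta^*$ is the origin, and $|p|\le2\|\theta\|(1+|\xi|^2)$. Every triple with $A\succ-I$ defines $r_\theta$, $H(\theta)=H_V(\theta)$ and the convex function $\cE(\theta)=-\frac1n\sum_i\log r_\theta(x_i)$.

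The triple depends linearly on the rows of $\Theta-\Theta^*$ and the entries of $h-h^*$ indexed by $B$. The triples of $\cM(b,k)$ therefore lie in a union of at most $d^{6k}$ subspaces of dimension at most $9k$. Let $\mathcal K$ be the part of this union where $A\succeq-\frac12I$. We claim that, with the stated probability,
\begin{equation}\label{eq:unif}
\cE(\theta)\ge H(\theta)^2/36-\eta^2\qquad\text{for all }\theta\in\mathcal K .
\end{equation}

\paragraph{A large sphere.}
Let $\|\theta\|=R$ and let $z'$ be an independent Gaussian copy of $z$. The variance of $p(z,y)-p(z',y)$ under $P$ is at least $R^2$. For any function $a(y)$, Jensen's inequality and Lemma~\ref{lem:anti}(a) give
\[
P(|p-a(y)|\le1)^2\le\Pr\big(|p(z,y)-p(z',y)|\le2\big)\le CR^{-1/2}.
\]
Fix $R=C\alpha^{-4}$ so that this forces $Q(|\log r_\theta|\le1)\le\frac12$. Since $1-e^{-1/2}>\frac13$, we have $H(\theta)^2\ge\frac1{18}$ on the sphere of radius $R$.

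\paragraph{Continuity inside the sphere.}
Let $\theta\in\mathcal K$ with $\|\theta\|\le R$, and write $\E_\theta$ for expectation under $q_\theta$ given $y$. Two applications of Jensen's inequality give
\begin{align*}
\tfrac18\E_\theta|z|^2&\le\log\int e^{p+|z|^2/8}\,d\gamma(z)+\log\tfrac1m-\E_Q[p\mid y]\\
&\le d+2|Fy+g|^2+\log\tfrac1m-\E_Q[p\mid y].
\end{align*}
The case $p=0$ gives $\E_Q[|z|^2\mid y]\le8(d+\log\frac1m)$. Substituting this back yields $\E_\theta|z|^2\le CR^2(d+|y|^2+\log\frac1m)$. The derivative of $\log r_\theta$ in a direction with polynomial $\dot p$ is $\dot p-\E_\theta\dot p$. In unit directions it is therefore bounded by
\[
\Gamma(x)=CR^2\big(d+|\xi|^2+\log\tfrac1m\big).
\]
By Cauchy--Schwarz, the derivative of $H^2=2-2\E_Q\sqrt{r_\theta}$ is bounded by $(\E_Q\Gamma^2)^{1/2}$.

Both $Q(|\xi|^2>4(d+u))$ and, by \eqref{eq:section}, $Q(\log\frac1m>u)$ are at most $e^{-u}/\alpha$. Hence $\E_Q\Gamma^2\le N^C$. Taking $u=Ck\log N$ and using $k\le n$, we also get $\max_i\Gamma(x_i)\le N^C$ with probability at least $1-\frac12N^{-20k}$. On this event $\cE$ and $H^2$ are $N^C$-Lipschitz in the ball.

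\paragraph{A net.}
For fixed $\theta$ we have $\E e^{-n\cE(\theta)/2}=(1-H(\theta)^2/2)^n$. By Markov's inequality,
\[
\Pr\big(\cE(\theta)\le H(\theta)^2-\eta^2/2\big)\le e^{-n\eta^2/4}=N^{-C_0k/4}.
\]
The part of $\mathcal K$ in the ball has a net of size $N^{Ck}$ so fine that passing to the net changes $\cE$ and $H^2$ by at most $1/n\le\eta^2/4$. For large $C_0$, a union bound gives $\cE\ge H^2-\eta^2$ on this part of $\mathcal K$. On the sphere, $\cE\ge\frac1{18}-\eta^2\ge0$. Since $\cE$ is convex and vanishes at the origin, the same bound holds outside the sphere. As $H^2\le2$, this proves \eqref{eq:unif}.

\paragraph{Consequences.}
For $\theta\in\cM(b,k)$ the midpoint $\bar\theta=\frac12(\theta+\theta^*)$ lies in $\mathcal K$. So
\[
\cE(\theta)\ge2\cE(\bar\theta)\ge H(\bar\theta)^2/18-2\eta^2 .
\]
It follows that $\theta^*\in\cC_V$. Every member of $\cC_V$ has $\cE<3\eta^2$, so this display gives (a), and \eqref{eq:unif} gives (b).

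By (a), \eqref{eq:log} and Markov's inequality, the event $\max_j|\log r_{\bar\theta_j}|\le C\eta$ has $Q$-probability at least $\frac12$. As a subset of $S$ it has $P$-probability at least $\alpha/2$, and so it has at least that conditional probability on some coset. On a coset, $-2\log r_{\bar\theta_j}$ is $f_{\theta^*}-f_{\theta_j}$ minus a constant. This proves (c). The last assertion follows from (c) and a union bound over at most $d^{3b}\le N^{3k}$ blocks. \qed

\subsection{Proof of Lemma \ref{lem:line}}

The estimator below is homogeneous of degree two in $v$, so for the analysis we assume $v^\top\Theta^*v=1$. Form $\cC_V$ for $V=\R v$ from the first batch. Lemmas~\ref{lem:like}(c) and~\ref{lem:anti}(a) give $|v^\top\Theta v-1|\le C\eta/\alpha^2\le\alpha^{-2}$ on $\cC_V$. Choose $\hat\theta\in\cC_V$ for which $\hat a=v^\top\hat\Theta v$ is at least half its supremum over $\cC_V$. Then $\hat a\ge\frac12$, so $H_V(\hat\theta)\le C\eta$ by Lemma~\ref{lem:like}(b).

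Run the decoy experiment with $M=3$ on each sample of the second batch. Write $u_j=u_1+t_jv$ and put
\[
\omega_j=\prod_{l\ne j}\frac1{t_j-t_l},\qquad G=\min_{j\ne l}|t_j-t_l|,\qquad Z=\hat a-6\omega_J .
\]
Let $\tilde a$ be the average of $Z$ over the $\lceil n/2\rceil$ samples with the largest gaps $G$.

The weights satisfy $\sum_j\omega_j=\sum_j\omega_jt_j=0$ and $\sum_j\omega_jt_j^2=1$. So $T=(\hat a-1)/2$ in Lemma~\ref{lem:decoy}(c), and
\[
|\E[Z\mid U]-1|\le C\chi(G^{-2}+\alpha^{-2}),\qquad \operatorname{Var}(Z\mid U)\le36G^{-4}.
\]
Under $P$, the position along a given line is Gaussian with variance one. Under $q_{\theta^*}$ its density is thus at most $1/m$. By Lemma~\ref{lem:decoy}(b) and \eqref{eq:section},
\[
\Pr(G\le\alpha/60)\le C\eta+6(\alpha/60)\E_Q[1/m]\le1/5 .
\]
With probability $1-e^{-cn}$, all selected samples therefore have $G>\alpha/60$.

Condition on all the tuples $U$. This fixes the selection and leaves the variables $Z$ independent. The variance of $\tilde a$ is at most $C\alpha^{-4}/n$. Its bias is at most $C\alpha^{-2}$ times the batch average of $\chi$, and that average has mean at most $C\eta^2$. The inequalities of Chebyshev and Markov complete the proof for large $C_1$. \qed

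\subsection{Proof of Lemma \ref{lem:prune}}

In this proof, vectors $v,w$ are non-zero and have at most $b$ non-zero entries. Put
\[
e_\theta(v)=\frac{v^\top\Theta v}{v^\top\Theta^*v}-1>-1,\qquad \|e_\theta\|=\sup_v|e_\theta(v)| .
\]
If $B$ contains the support of $v$, then $e_\theta(v)$ is the Rayleigh quotient of $A_B(\theta)$ at $(\Theta^*_{BB})^{1/2}v_B$.

\paragraph{The procedure.}
Set $\cC^1=\cC$. Given $\cC^j$, let $R_j$ be the supremum of $v^\top\Theta v/v^\top\Theta'v-1$ over $v$ and $\theta,\theta'\in\cC^j$. Choose $(v_j,\theta,\theta')$ at which this quantity is at least $\frac12\min(R_j,\alpha^{-2})$. For $j=1,2$, compute $\tilde a_j$ for $v_j$ by Lemma~\ref{lem:line} from fresh batches, and set
\[
\cC^{j+1}=\{\theta\in\cC^j:|v_j^\top\Theta v_j/\tilde a_j-1|<3\zeta\}.
\]
Output any member of $\cC^3$. The vector $v_3$ is used only in the analysis. If both estimates succeed, then $\theta^*\in\cC^3$ and
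\begin{equation}\label{eq:pinned}
|e_\theta(v_j)|\le5\zeta\qquad(\theta\in\cC^{j+1},\ j=1,2).
\end{equation}

\paragraph{Each direction witnesses a large error.}
Let $\delta_j=\sup_{\theta\in\cC^j}\|e_\theta\|$. Comparison with $\theta^*$ gives $\delta_j\le R_j$, and Lemma~\ref{lem:flat} gives $\delta_j\le\alpha^{-2}$. The triple chosen in round $j$ therefore satisfies
\[
e_\theta(v_j)-e_{\theta'}(v_j)\ge\tfrac12\delta_j\,(1+e_{\theta'}(v_j)).
\]
We claim that some $\theta_j\in\{\theta,\theta'\}$ has
\begin{equation}\label{eq:witness}
\rho_j:=|e_{\theta_j}(v_j)|\ge\tfrac18\max\big(\|e_{\theta_j}\|,\min(\delta_j,1)\big).
\end{equation}
If $e_{\theta'}(v_j)\ge-\frac12$, one of the two errors at $v_j$ has magnitude at least $\delta_j/8$, which suffices. Otherwise $e_{\theta'}(v_j)<-\frac12$. If some $w$ had $e_{\theta'}(w)>1$, then on the union $B$ of the two supports the matrix $A_B(\theta')$ would have $\sigma_1\sigma_2>\frac12$. This contradicts Lemma~\ref{lem:flat}, since $\tau\le c\alpha/\ell$. So $\|e_{\theta'}\|\le1$, and $\theta_j=\theta'$ satisfies \eqref{eq:witness}.

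\paragraph{Three witnesses are nearly dependent.}
Apply the last part of Lemma~\ref{lem:flat} to $\theta_1,\theta_2,\theta_3$ on the union of the supports of $v_1,v_2,v_3$. We get a unit vector $\nu$ with $|\sum_l\nu_le_{\theta_l}(v_j)|\le C\tau/\alpha$ for $j=1,2,3$. Bound the terms with $l>j$ by \eqref{eq:pinned}, and those with $l<j$ by \eqref{eq:witness}:
\[
|\nu_j|\rho_j\le C\tau/\alpha+10\zeta+8\sum_{l<j}|\nu_l|\rho_l .
\]
Hence $|\nu_j|\rho_j\le C(\tau/\alpha+\zeta)$ for all three $j$. Some $|\nu_j|$ is at least $1/\sqrt3$, and every $\rho_j$ is at least $\frac18\min(\delta_3,1)$. Since $\tau/\alpha+\zeta$ is small, we conclude that $\delta_3\le C(\tau/\alpha+\zeta)$. For $|B|\le b$ we have $\sigma_1(A_B(\tilde\theta))\le\delta_3$. The third bound of Lemma~\ref{lem:flat} converts this into the Frobenius bound. \qed

\section{Support Recovery}\label{sec:graph}

Lemma~\ref{lem:prune} with $b=2$ already gives entrywise bounds, but with a factor $\Delta$ in the leading term. We remove it by constructing a flatter candidate set. In this section $k=6(\Delta+1)$, so $\theta^*\in\cM(6,k)\subseteq\cM(2,k)$.

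\begin{lemma}[Debiased candidates]\label{lem:debias}
Suppose we are given $\hat\theta$ with $\|A_B(\hat\theta)\|_F\le\frac12$ and $H_{\R^B}(\hat\theta)\le C\eta$ for all $|B|\le6$. From one fresh batch one can construct a set that, with probability at least $0.999$, is $(2,12\tau)$-flat. Here
\[
\tau=C_2\Big(\sqrt{\log(nd)/n}+\ell\eta^2\Big)
\]
for a large constant $C_2$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:graph}}

For any small constant $c$, some $n$ of the stated order satisfies
\[
\eta^2\le c\alpha^2\min(\eps,\ell^{-2}),\qquad \log(nd)/n\le c\alpha^2\eps^2,\qquad 1/n\le c\alpha^4\eps^2 .
\]
Lemmas~\ref{lem:like} and~\ref{lem:prune} with $b=6$ give $\hat\theta\in\cC_0$ with $\|A_B(\hat\theta)\|_F\le\frac12$ for $|B|\le6$. By Lemma~\ref{lem:like}(b), it meets the hypotheses of Lemma~\ref{lem:debias}. Since $\tau\le C\eta$, we may apply Lemma~\ref{lem:prune} with $b=2$ to the resulting set. Using $\alpha\ell\le1$, we obtain $\|A_B(\tilde\theta)\|_F\le C(\tau/\alpha+\zeta)\le\eps$ for all $|B|\le2$. The failure probabilities sum to less than $0.01$.

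The entrywise bound follows from $(\tilde\Theta-\Theta^*)_{BB}=(\Theta^*_{BB})^{1/2}A_B(\tilde\theta)(\Theta^*_{BB})^{1/2}$. For $\eps=\kappa/4$, the strength computed from $\tilde\Theta$ is at least $3\kappa/5$ on edges and at most $\kappa/3$ on non-edges. Thresholding at $\kappa/2$ recovers the graph. \qed

\subsection{Proof of Lemma \ref{lem:debias}}

\paragraph{Construction.}
For each block with $|B|\le6$ and each sample, run the decoy experiment with $V=\R^B$. The constant $M$, and then a constant $C_3$, are fixed in the next paragraph. Let $w_j=(u_j-u_1)_B$, and let $\Pi$ be the orthogonal projection of $\R^M$ onto $\{\omega:\sum_j\omega_j=0,\ \sum_j\omega_jw_j=0\}$. For a symmetric $B\times B$ matrix $D$, put
\[
X(D)=\Pi\big(\tfrac12w_j^\top Dw_j\big)_{j\le M},\qquad Y=M\,\Pi e_J ,
\]
where $e_J$ is a standard basis vector. If $\max_jw_j^\top\hat\Theta_{BB}w_j>C_3\ell$, \emph{discard} the sample by setting $X$ and $Y$ to zero. Let $\cC'$ consist of the parameters $\theta$ such that, for every $B$,
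\begin{equation}\label{eq:score}
\sup_D\Big|\frac1n\sum_{i=1}^n\big\langle\sgn X_i(D),\,Y_i-X_i\big((\hat\Theta-\Theta)_{BB}\big)\big\rangle\Big|<\tau .
\end{equation}
The sign is taken coordinatewise.

\paragraph{Good samples.}
Call a sample \emph{good} for $B$ if
\begin{itemize}
\item[(i)] every subset of its coset of the form $\{\max_{j\le3}|p_j|\le t\}$, with $p_j$ quadratic, that contains $u_1,\dots,u_M$ has $q_{\theta^*}$-measure at least $\frac12$;
\item[(ii)] it is not discarded;
\item[(iii)] $m\ge\alpha/40$.
\end{itemize}
Suppose first that the $u_j$ are conditionally independent draws from $q_{\theta^*}$. The complements of the sets in (i) are unions of six quadratic threshold sets in dimension at most six, so they have bounded VC dimension. By the $\eps$-net theorem \cite{HW}, a constant number $M$ of draws meets every such set of measure at least $\frac12$, with probability at least $\frac{39}{40}$. This fixes $M$ and gives (i).

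Let $z_j$ be the whitened position of $u_j$ in its coset. Then $w_j^\top\hat\Theta_{BB}w_j\le\frac32|z_j-z_1|^2$, and the law of each $z_j$ is at most $\gamma/\alpha$. So (ii) fails with probability at most $\frac1{40}$ for large $C_3$. By \eqref{eq:section}, the same is true of (iii).

Lemma~\ref{lem:decoy}(b) now shows that an actual sample is good with probability at least $0.9$, as $\eta$ is small. There are at most $d^6$ blocks. Except with probability $d^6e^{-cn}\le10^{-4}$, at least half the samples are good for each block.

\paragraph{The true parameter belongs to $\cC'$.}
Let $D^*=(\hat\Theta-\Theta^*)_{BB}$. We have $|w^\top D^*w|\le w^\top\hat\Theta_{BB}w$, so $|X_i(D^*)|\le C\ell$. Apply Lemma~\ref{lem:decoy}(c) with $\omega=\Pi\sgn X_i(D)$. At $\theta=\theta^*$, the $i$th term of \eqref{eq:score} has conditional mean of magnitude at most $C\ell\chi_i$ given its tuple. By Lemma~\ref{lem:decoy}(a) and Bernstein's inequality, $\frac1n\sum_i\chi_i\le C\eta^2$ except with probability $e^{-n\eta^2}$.

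Given all the tuples, the terms are independent, and each ranges over an interval of length at most $C$. As $D$ ranges over a space of dimension at most $21$, the $nM$ linear forms in $(X_i(D))_i$ take at most $(Cn)^{21}$ sign patterns. Hoeffding's inequality and a union bound over patterns and blocks bound all centered averages by $C\sqrt{\log(nd)/n}$. So for large $C_2$ we have $\theta^*\in\cC'$ except with probability $10^{-4}$.

\paragraph{Flatness.}
Fix $B$ and $\theta_1,\theta_2,\theta_3\in\cC'$, and let $D_j=(\Theta_j-\Theta^*)_{BB}$. Subtract the averages in \eqref{eq:score} for $\theta_j$ and $\theta^*$ at $D=D_j$. This gives $\frac1n\sum_i\|X_i(D_j)\|_1<2\tau$. Hence some good sample has $\sum_j\|X_i(D_j)\|_1\le12\tau$.

The projection $\Pi$ subtracts the values of an affine function. So $X_i(D_j)$ lists the values at $u_1,\dots,u_M$ of a quadratic $p_j$ on the coset with Hessian $D_j$. By (i) and (iii), the set $\{\max_j|p_j|\le12\tau\}$ has conditional $P$-measure at least $\alpha/80$. Whitening the coset turns $D_j$ into $A_B(\theta_j)$, as required. \qed

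\section{Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By concavity, $\gamma([-2\alpha,2\alpha])\ge2\alpha\,\gamma([-1,1])\ge\alpha$. For $\Sigma^*\preceq4I$, the covariance guarantee implies $\|\tilde\Sigma-\Sigma^*\|_F\le4\eps$. It therefore distinguishes covariances that are more than $8\eps$ apart. We prove the two terms of each bound separately.

\emph{The term $\alpha^{-4}$.} Let $S=\{|x_1+x_2|\le3\alpha\}$ and $\Theta_t=I+t(e_1+e_2)(e_1+e_2)^\top$ for $t\in[0,1]$. Each model gives $S$ mass at least $\alpha$. On $S$, the log-likelihood ratio of $\Theta_t$ to $\Theta_0$ lies in an interval of length $9t\alpha^2/2$. By Hoeffding's lemma, the truncated laws have Kullback--Leibler divergence at most $Ct^2\alpha^4$. Distinguishing them takes $c/(t^2\alpha^4)$ samples by Pinsker's inequality. For (a) take $t=13\eps$; the covariances are $2t/(1+2t)>8\eps$ apart. For (b) take $t=2\kappa$; the single edge has strength $t/(1+t)\ge\kappa$.

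\emph{The term $\alpha^{-2}$.} We may assume $d$ is large, since otherwise the first term dominates. Let $S=\{|x_1|\le2\alpha\}$. For $\beta\in\R^{d-1}$ with $|\beta|\le1$, let $x_1\sim\mathcal N(0,1)$ and $x_{-1}=\beta x_1+\mathcal N(0,I)$, with independent noise. The spectrum lies in $[\frac14,4]$, and the precision matrix is
\[
\begin{pmatrix}1+|\beta|^2&-\beta^\top\\-\beta&I\end{pmatrix},
\]
with at most $3d$ non-zero entries. Two of the truncated laws have divergence
\[
\tfrac12|\beta-\beta'|^2\,\E[x_1^2\mid S]\le2\alpha^2|\beta-\beta'|^2 .
\]
For (a), the ball of radius $20\eps$ contains $2^{d-1}$ vectors at mutual distance at least $10\eps$, and the covariances are at least as far apart. For (b), the vectors $2\kappa e_j$ give $d-1$ distinct one-edge graphs of strength $2\kappa/\sqrt{1+4\kappa^2}\ge\kappa$. Fano's inequality gives $n\ge cd/(\alpha\eps)^2$ and $n\ge c\log d/(\alpha\kappa)^2$, respectively.
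\end{proof}

\section{A Polynomial-Time Estimator}

\subsection{Logistic Regression on Neighboring Points}

Fix a coordinate $i$. For each sample $x$, draw $t$ uniformly from $[-1/\Lambda,1/\Lambda]$ and ask the oracle whether $x'=x+te_i$ lies in $S$. Put $z=t\,(x+te_i/2,\,1)\in\R^{d+1}$ and $\psi(u)=\log(1+e^{-u})$. With $\hat\E$ denoting the sample average, define for $a=(w,w_0)\in\R^d\times\R$
\[
\Phi_i(a)=\hat\E\big[1_S(x')\,\psi(a^\top z)\big]+\lambda\|w\|_1,\qquad \lambda=C_4\sqrt{\log d/n}.
\]
Let $\hat a_i$ minimize $\Phi_i$ to additive accuracy $\lambda^2$, subject to $|w|\le K$ and $|w^\top x^{(1)}+w_0|\le32\sqrt{\Lambda d}$, where $x^{(1)}$ is the first sample.

This problem is equivariant under translations of the data. After translating $x^{(1)}$ to the origin, the feasible set and, with high probability, the features have size $\mathrm{poly}(n,d,\Lambda)$. So polynomially many projected subgradient steps suffice. For the analysis we instead translate so that $\mu^*=0$. Let $\Theta^*_i$ be the $i$th row of $\Theta^*$, let $k_i$ be its number of non-zero entries, and put $a_i^*=(\Theta^*_i,0)$.

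\begin{lemma}\label{lem:row}
If $n\ge C\Lambda^{18}\max_ik_i\log d$, then with probability at least $0.995$,
\[
|\hat a_i-a_i^*|\le C\Lambda^9\sqrt{k_i\log d/n}\qquad\text{for all }i.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:poly}}

Collect the fitted vectors $w$ as the rows of a matrix $W$, and the intercepts in a vector $W_0$. Output $\tilde\Sigma=(\frac12(W+W^\top))^{-1}$ and $\tilde\mu=-W^{-1}W_0$; these are also equivariant. By Lemma~\ref{lem:row}, $\|W-\Theta^*\|_F$ and $|W_0|$ are at most $\rho=C\Lambda^9\sqrt{s\log d/n}$. Once $\rho\le1/(2K)$, the covariance error is at most $2K\rho$ and the mean error is at most $2K^{3/2}\rho$.

Every edge has $|\Theta^*_{ij}|\ge\kappa/K$. So thresholding $W$ at $\kappa/(2K)$ recovers the graph once $C\Lambda^9\sqrt{(\Delta+1)\log d/n}<\kappa/(2K)$. \qed

\subsection{Proof of Lemma \ref{lem:row}}

Since $\E_Q|\Sigma^{*-1/2}x|^2\le d/\alpha$, all $a_i^*$ are feasible with probability at least $0.999$.

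\paragraph{The gradient.}
Let $\phi$ be the density of $P$. Then $a_i^{*\top}z=\log(\phi(x)/\phi(x'))$. The expected gradient of the smooth part of $\Phi_i$ at $a_i^*$ is therefore a multiple of
\[
\iint1_S(x)1_S(x')\,\frac{\phi(x)\phi(x')}{\phi(x)+\phi(x')}\,z\,dx\,dt .
\]
The substitution $(x,t)\mapsto(x',-t)$ changes only the sign of $z$, so the integral vanishes. Under $Q$, each coordinate of $x$ has sub-Gaussian norm at most $C\sqrt{K\ell}\le C\Lambda$. Each coordinate of $z$ thus has sub-Gaussian norm at most $C$. For large $C_4$, with probability at least $0.999$ all $d$ empirical gradients have $\ell_\infty$ norm at most $\lambda/2$.

\paragraph{The neighbor survives often.}
Cut each line parallel to $e_i$ into cells of length $1/\Lambda$. Call a cell \emph{tame} if it contains a point with $|\Theta_i^*x|\le\Lambda$. By Chebyshev's inequality, the other cells have $P$-mass at most $K/\Lambda^2\le\alpha/4$. On a tame cell, $\phi$ varies by a factor of at most $e^2$. So the part of $S$ lying in tame cells of which $S$ fills less than a fraction $\alpha/30$ has $P$-mass at most $e^2\alpha/30<\alpha/4$.

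With $Q$-probability at least $\frac12$, then, $x$ lies in a tame cell of which $S$ fills at least a fraction $\alpha/30$. In that case $|a_i^{*\top}z|\le2$, and $x'\in S$ with probability at least $\alpha/60$. Thus the event $E=\{x'\in S,\ |a_i^{*\top}z|\le2\}$ has probability at least $\alpha/120$.

\paragraph{Curvature.}
Fix a unit vector $u\in\R^{d+1}$. Given $t$, the variable $u^\top z/t$ is Gaussian under $P$, with second moment at least $1/(4K)$. Under $Q$ its magnitude is below $c\alpha^2/\sqrt K$ with probability at most $\alpha/1000$. Also $|t|<\alpha/(1000\Lambda)$ with probability $\alpha/1000$. Hence with probability at least $\alpha/240$, the event $E$ holds and $|u^\top z|\ge c\Lambda^{-4}$. It follows that
\[
\E\big[1_E\min(1,(u^\top z)^2)\big]\ge c\Lambda^{-9}.
\]
The function $\min(1,y^2)$ is $2$-Lipschitz. By symmetrization, contraction and the sub-Gaussian maximal inequality, the expected supremum of the sampling error over $\|u\|_1\le10\sqrt{k_i}$ is at most $C\sqrt{k_i\log d/n}$. By the bounded differences inequality, a bound of the same order holds for all $i$ with probability at least $0.999$. Our assumption on $n$ now gives
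\begin{equation}\label{eq:curv}
\hat\E\big[1_E\min(1,(u^\top z)^2)\big]\ge c\Lambda^{-9}\qquad\text{whenever }|u|=1,\ \|u\|_1\le10\sqrt{k_i}.
\end{equation}

\paragraph{The error bound.}
Let $\rho=\min(1,|\hat a_i-a_i^*|)$. We may assume $\rho>\lambda$. Let $\delta$ be the vector of length $\rho$ in the direction of $\hat a_i-a_i^*$. By convexity, $\Phi_i(a_i^*+\delta)\le\Phi_i(a_i^*)+\lambda^2$. Let $T$ consist of the support of $\Theta_i^*$ and the intercept. Let $D\ge0$ be the first-order Taylor remainder of the smooth part of $\Phi_i$ at $a_i^*$ with increment $\delta$. The gradient bound gives
\[
D+\tfrac\lambda2\|\delta_{T^c}\|_1\le\tfrac{3\lambda}2\|\delta_T\|_1+\lambda^2\le4\sqrt{k_i}\,\lambda\rho .
\]
In particular $\|\delta\|_1\le10\sqrt{k_i}\,\rho$. Since $\psi$ is convex and $\psi''\ge c$ on $[-3,3]$, \eqref{eq:curv} gives
\[
D\ge c\,\hat\E\big[1_E\min(1,(\delta^\top z)^2)\big]\ge c\Lambda^{-9}\rho^2 .
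\]
Hence $\rho\le C\Lambda^9\sqrt{k_i}\,\lambda<1$, and so $\rho=|\hat a_i-a_i^*|$. \qed

\section{Conclusion}

Truncation to an arbitrary set of mass $\alpha$ costs a factor $\alpha^{-2}$ on the dimension-dependent part of the sample size, plus an additive term $\alpha^{-4}/\eps^2$. Both costs are necessary, and neither depends on the spectrum.

Some gaps remain. The Frobenius lower bound uses graphs of bounded average degree, and we have not determined the joint dependence on $s$, $d$ and $\alpha$ when $s\gg d$. The graph recovery bounds are shown to match only in the stated range of $\kappa$. Finally, the polynomial-time estimator needs a spectral bound and a larger power of $1/\alpha$. We leave open whether the sharp rates can be attained in polynomial time.

\begin{thebibliography}{99}
\bibitem{Besag} J. Besag. Statistical analysis of non-lattice data. \emph{The Statistician}, 1975.
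\bibitem{BDNP} A. Bhattacharyya, R. Desai, S. G. Nagarajan, I. Panageas. Efficient statistics for sparse graphical models from truncated samples. arXiv:2006.09735, 2020.
\bibitem{CW} A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 2001.
\bibitem{CG} C. Ceylan, M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. \emph{ICML}, 2018.
\bibitem{CP} R. Chauhan, I. Panageas. Efficient learning of truncated Boolean product distributions: influence to the rescue. arXiv:2607.22889, 2026.
\bibitem{DGTZ} C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. \emph{FOCS}, 2018.
\bibitem{DRZ} C. Daskalakis, D. Rohatgi, M. Zampetakis. Truncated linear regression in high dimensions. arXiv:2007.14539, 2020.
\bibitem{DMR} L. Devroye, A. Mehrabian, T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. \emph{Electron. J. Stat.}, 2020.
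\bibitem{FKT} D. Fotakis, A. Kalavasis, C. Tzamos. Efficient parameter estimation of truncated Boolean product distributions. \emph{COLT}, 2020.
\bibitem{HW} D. Haussler, E. Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 1987.
\bibitem{KKT} K. Karatapanis, V. Kontonis, C. Tzamos. Oracle efficient truncated statistics. \emph{ICLR}, 2025.
\bibitem{KSSS} M. Kwan, A. Sah, L. Sauermann, M. Sawhney. Anticoncentration in Ramsey graphs and a proof of the Erd\H{o}s--McKay conjecture. arXiv:2208.02874, 2022.
\bibitem{LWZ} J. Lee, A. Wibisono, M. Zampetakis. Learning exponential families from truncated samples. \emph{NeurIPS}, 2023.
\bibitem{LSSW} H. Liu, D. N. Sridharan, D. Steurer, M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298, 2026.
\bibitem{MC} Z. Ma, M. Collins. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. \emph{EMNLP}, 2018.
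\bibitem{Men} S. Mendelson. Learning without concentration. \emph{J. ACM}, 2015.
\bibitem{MVL} S. Misra, M. Vuffray, A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. \emph{COLT}, 2020.
\bibitem{NRWY} S. Negahban, P. Ravikumar, M. Wainwright, B. Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statist. Sci.}, 2012.
\bibitem{RSZZ} Z. Ren, T. Sun, C.-H. Zhang, H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.}, 2015.
\bibitem{VW} A. V\'ari-Kakas, M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.
\bibitem{WS} W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 1995.
\bibitem{YDS} S. Yu, M. Drton, A. Shojaie. Generalized score matching for general domains. arXiv:2009.11428, 2020.
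\end{thebibliography}

\end{document}
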